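# The Pruning Mask Determines the Data: Identifiability, Reconstruction, and Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-driven Pruning at Initialisation (PaI) turns a mini-batch into a binary mask, and recent work computes the graphon to which such a mask converges. We ask the inverse question: can the batch be read back from the mask? We give the observer only the mask of a one-hidden-layer network, with no weights, gradient values, signs or labels. For ReLU, tanh and sigmoid activations, we prove that the limit graphon of SNIP determines the batch size and the individual samples, up to order, scale and one sign per input coordinate. This holds for every input law that is not concentrated on finitely many hyperplanes, and it yields a consistent estimator. For ReLU networks we also give a polynomial-time algorithm, which needs width and input dimension only polynomial in the batch size. It assumes that a known constant fraction of the input coordinates is Gaussian noise, and it recovers signal coordinates that follow no distribution at all. Its main step uses the fact that the latent features of all neurons are eigenvectors of one orthogonally decomposable tensor. Finally, we show that the width must grow at least linearly with the batch size.

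## 1 Introduction

SNIP (Lee et al., 2019) and GraSP (Wang et al., 2020) choose a sparse subnetwork from one mini-batch before training starts. Their output is a mask, with one bit per weight. The mask appears to retain little of the batch, since corrupting the data or shuffling the mask within layers often leaves the final accuracy unchanged (Su et al., 2020; Frankle et al., 2021).

Pham et al. (2025) conjectured that PaI masks converge to graphons. Pham et al. (2026) proved convergence for scores that are a product of an input factor, a neuron factor and edge noise, and proposed the limit as a signature of the pruning method. Their analysis of SNIP uses a single sample $x$, for which the input factor is $|x_i|$. In that case the row profile of the graphon is simply the sample in absolute value.

This raises a question about mini-batches. With $B$ samples the score no longer factorises. Each neuron sums the samples with unknown coefficients, the sign of the sum is discarded, the result is multiplied by an unknown weight, and only a comparison with a threshold is kept. *Does this mixing hide the samples, or is the graphon still a signature of each of them?*

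We show that the samples are not hidden. Our contributions are:

- **Identifiability.** The limit graphon determines $B$ and all $B$ samples up to explicit symmetries (Theorem 4.4). For bounded data, the finite mask therefore admits a consistent estimator of the batch (Corollary 4.6).
- **Reconstruction in polynomial time.** If some known input coordinates are Gaussian noise, the batch can be recovered from the mask in polynomial time, with $B$ growing as a power of the network size (Theorem 5.3). This covers SNIP with its actual residuals and its top-$\rho$ threshold (Corollary 5.4).
- **A lower bound on the width.** No method achieves this guarantee unless the width is $\Omega(B\log B)$ (Proposition 6.1).

## 2 Related works

**Graphon limits of pruning masks.** Pham et al. (2025, 2026) study the forward map from a pruning rule to its graphon. General uniqueness theory says that kernels at cut distance zero agree under a coupling (Borgs et al., 2010; Janson, 2013). We determine which couplings are possible between two SNIP graphons.

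**Reconstruction from gradients.** Wang et al. (2023) recover $B\le\tilde O(d^{1/4})$ samples from a real-valued gradient taken at known weights. Other attacks exploit the low rank of the real-valued gradient of a linear layer (Kariyappa et al., 2023; Dimitrov et al., 2024; Bouros & Liavas, 2026). Attacks on pruned or quantised updates have been demonstrated empirically, with the model known (Yue et al., 2022; Chu et al., 2023). Liu et al. (2024) list the reconstruction error under gradient pruning as unknown, even when the weights and the surviving gradient entries are available. We know of no earlier guarantee that uses only a mask. Our polynomial exponents are much larger than those of Wang et al. (2023), but our observation contains no real number and no sign.

**Phase retrieval and binary factorisation.** The closest technical work is the attack on InstaHide by Chen et al. (2021). They observe exact absolute values of sparse, equally weighted mixtures of Gaussian vectors, and recover a few of the vectors. Our first step follows their idea of reading a Gram matrix from folded Gaussians. Our mixtures are dense, correlated, unequally weighted and individually rescaled, so neither their combinatorial step nor the binary decomposition of Kueng & Tropp (2021) applies. We instead fit a tensor to its eigenvectors. The description of those eigenvectors is due to Robeva (2016), and diagonalising a random contraction is Jennrich's method (Leurgans et al., 1993). Our last step combines lifting (Candès et al., 2013) with the matching loss (Auer et al., 1995).

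## 3 Preliminaries and settings

### 3.1 Preliminaries

**Cut norm and cut distance.** For a bounded kernel $U$ on a product of two probability spaces, let $\|U\|_\square=\sup_{S,T}|\int_{S\times T}U|$. The bipartite cut distance $\delta_\square(W,W')$ is the infimum of $\|W-W'\|_\square$ over a coupling of the two row spaces and a coupling of the two column spaces. This is equivalent to the definition by relabellings (Janson, 2013). A matrix is a kernel with uniformly distributed indices.

**Uniform convergence.** We use the following form of the VC inequality (Vershynin, 2018, Ch. 8). Suppose a family of sets is defined by a fixed Boolean formula in $O(1)$ inequalities, each affine in a feature vector of dimension $q$. For $k$ i.i.d. samples, with probability $1-\alpha$, all empirical frequencies are within $O(\sqrt{(q+\log(1/\alpha))/k})$ of their probabilities.

### 3.2 Setting and notations

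We use the network of Pham et al. (2026),

$$f(x)=\frac1{\sqrt n}\sum_{j=1}^n a_j\,\sigma\Big(\frac{\langle\theta_j,x\rangle}{\sqrt d}\Big),$$

where all $a_j$ and $\theta_{ij}$ are i.i.d. standard Gaussians, independent of the data and labels. The batch is a matrix $X\in\mathbb R^{d\times B}$. Its columns $x^1,\dots,x^B$ are the samples, and its row $x_i\in\mathbb R^B$ lists coordinate $i$ across the batch. Put

$$\Sigma_X=X^\top X/d,\qquad h_j=X^\top\theta_j/\sqrt d,\qquad v_j=a_j\sigma'(h_j)\in\mathbb R^B .$$

**Masks of a mini-batch.** Let $\delta_b$ be the derivative of the loss with respect to $f(x^b)$. By the chain rule, the SNIP score is proportional to $S_{ij}=|\theta_{ij}|\,|\langle\delta\odot x_i,v_j\rangle|$. For a threshold $\tau>0$, set $c=\delta/\tau$ and $z_i=c\odot x_i$. The mask is

$$M(c)_{ij}=\mathbf 1\{|\theta_{ij}|\,|\langle z_i,v_j\rangle|>1\}.\tag{1}$$

For ReLU and squared loss, first-layer magnitude GraSP also has this form. There $\delta$ is replaced by $\Theta\delta$, where $\Theta$ is the Gram matrix of the gradients $\nabla_\theta f(x^b)$. Our estimates are uniform in $c$, so $c$ may depend arbitrarily on the weights, the labels and the loss.

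**Other notations.** Let $\Psi(t)=\mathbb P(|tg|>1)$ for $g\sim\mathcal N(0,1)$. This function is smooth, Lipschitz, even, and strictly increasing on $[0,\infty)$. Vector norms are Euclidean unless marked otherwise, and $e_b$ is a standard basis vector.

## 4 Identifiability of the batch from the graphon limit

In this section the batch size is fixed.

### 4.1 The mini-batch graphon

**Assumption 4.1 (Activation).** Either (i) $\sigma$ is ReLU, or (ii) $\sigma'$ is continuous, positive and bounded, with infimum $0$.

Case (ii) includes tanh, sigmoid and softplus.

A *model* is a pair $(\mu,c)$. Here $\mu$ is a law on $\mathbb R^B$ with finite second-moment matrix $\Sigma\succ0$, and $c\in\mathbb R^B$ has no zero entry. Let $\nu_\Sigma$ be the law of $a\,\sigma'(h)$, for independent $a\sim\mathcal N(0,1)$ and $h\sim\mathcal N(0,\Sigma)$. The graphon of the model is

$$W_{\mu,c}(z,v)=\Psi(\langle z,v\rangle),\qquad z=c\odot x,\quad x\sim\mu,\quad v\sim\nu_\Sigma .\tag{2}$$

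For $B=1$ this is the factorised graphon of Pham et al. (2026).

An observer knows which row of the mask belongs to which input coordinate. We therefore also use $\delta^{\rm row}_\square(M;X,c)$, the cut distance between $M$ and the kernel $(i,v)\mapsto\Psi(\langle c\odot x_i,v\rangle)$, $v\sim\nu_{\Sigma_X}$, when rows are matched by their index. Let $\mathcal K_\Lambda$ be the set of pairs $(X,c)$ with

$$|X_{ib}|\le\Lambda,\qquad \Sigma_X\succeq I/\Lambda,\qquad 1/\Lambda\le|c_b|\le\Lambda .$$

The next proposition is a routine extension of their convergence theorem to batches.

**Proposition 4.2 (Graphon convergence).** *Under Assumption 4.1, fix $B,\Lambda$ and a sequence of batches $X$, and let $d,n\to\infty$. Then*

$$\sup_{c:\,(X,c)\in\mathcal K_\Lambda}\delta^{\rm row}_\square(M(c);X,c)\xrightarrow{\mathbb P}0 .$$

*If $(X,c)\in\mathcal K_\Lambda$, the empirical law of the rows tends to $\mu$, and $c\to c^\infty$ in probability, then $\delta_\square(M(c),W_{\mu,c^\infty})\xrightarrow{\mathbb P}0$.*

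### 4.2 The graphon determines the samples

**Assumption 4.3 (Non-degenerate inputs).** The law $\mu$ is not concentrated on a finite union of hyperplanes through the origin.

Any law with a nonzero absolutely continuous part qualifies. The samples may be correlated and uncentred.

**Theorem 4.4 (Identifiability).** *Let $\sigma$ satisfy Assumption 4.1. Let $(\mu,c)$ be a model satisfying Assumption 4.3, and let $(\mu',c')$ be any model, with batch size $B'$. Suppose that their graphons agree almost everywhere under a coupling of rows and a coupling of columns. Then $B'=B$, and there is a permutation matrix $\Pi$ such that*

$$z'\in\{\Pi z,-\Pi z\}\quad\text{almost surely under the row coupling.}$$

*Such couplings exist whenever $\delta_\square(W_{\mu,c},W_{\mu',c'})=0$.*

**Remark 4.5.** The graphon thus reveals each weighted sample $c_bx^b$ separately, up to one sign per coordinate. The ambiguities cannot be removed in general. Reordering the samples leaves the mask unchanged, and so does negating both $x_i$ and the $i$-th row of $\theta$. For ReLU, a positive factor can also be moved between $c_b$ and $x^b$. For non-negative inputs such as pixels the signs disappear, because $|z_{ib}|=|c_b|X_{ib}$. Nonlinearity is essential, since a linear network exposes only $\sum_bc_bx^b$.

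### 4.3 Consistent reconstruction

Given a mask $M$, let $(\hat X,\hat c)$ minimise $\delta^{\rm row}_\square(M;\cdot,\cdot)$ over $\mathcal K_\Lambda$ to within $1/n$. Put $\hat z_i=\hat c\odot\hat x_i$.

**Corollary 4.6 (Consistency).** *Under Assumption 4.1, fix $B,\Lambda$ and let $M=M(c)$ with $(X,c)\in\mathcal K_\Lambda$. Suppose the empirical law of the rows tends to a law satisfying Assumption 4.3. Then, as $d,n\to\infty$,*

$$\min_\Pi\frac1d\sum_{i=1}^d\min_\pm\|\hat z_i\pm\Pi z_i\|^2\xrightarrow{\mathbb P}0,$$

*where $\Pi$ ranges over permutation matrices.*

## 5 Reconstruction in polynomial time

Corollary 4.6 gives no rate and no efficient algorithm. For ReLU, its proof also uses all $2^B$ activation patterns, most of which never occur at polynomial width. We now take $\sigma$ to be ReLU and let $B$ grow. Write $s_j=\mathbf 1\{h_j>0\}\in\{0,1\}^B$, so that $v_j=a_js_j$.

### 5.1 Regularity assumptions

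Fix $\Lambda\ge2$ and $\kappa,\varepsilon,\alpha\in(0,1)$. Theorem 5.3 supplies constants $\gamma\in(0,1)$ and $C$ that depend only on $\Lambda$. Set

$$m=C\Big(\frac{B}{\kappa\varepsilon\alpha}\Big)^{200}\log(dn).$$

We have not tried to optimise the exponent.

**Assumption 5.1 (Nuisance coordinates).** There is a known set $N\subseteq[d]$ with $|N|\ge d/\Lambda$, and an unknown $N_0\subseteq N$ with $|N\setminus N_0|\le|N|/m$, such that the rows $(x_i)_{i\in N_0}$ are i.i.d. $\mathcal N(0,I_B)$. The other rows are arbitrary, subject to $\sum_{i\notin N_0}X_{ib}^2\le\Lambda d$ for every $b$.

Taking $N=[d]$ allows up to $d/m$ arbitrary signal coordinates at unknown positions. This matches the view of Pham et al. (2026) that a few active coordinates sit among many nuisance ones. At the other extreme, if the noise coordinates are known, most of the input may be arbitrary.

**Assumption 5.2 (Spread coefficients).** The vector $c$ satisfies $1/\Lambda\le\|c\|\le\Lambda$ and $\kappa\le|c_b|\le\gamma$ for all $b$.

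We call such a $c$ *admissible*. We call coordinate $i$ *visible* if $\|z_i\|\ge1/\Lambda$ and $\|z_i\|_\infty\le\gamma$. Some lower bound on $z_i$ is needed, since a very small coordinate loses all its edges.

### 5.2 The algorithm

Let $\beta=|c|$ entrywise, and define

$$w_j=|a_j|\,\beta\odot s_j,\qquad u_i=\operatorname{sign}(c)\odot x_i .$$

Then $|\langle z_i,v_j\rangle|=|\langle u_i,w_j\rangle|$. The noise rows reveal the Gram matrix of the $w_j$, and hence the $w_j$ up to a rotation. That rotation mixes the samples. To remove it we use the identity

$$T_*(w_j,w_j,\cdot)=|a_j|\,w_j,\qquad T_*=\sum_{b=1}^B\beta_b^{-1}e_b^{\otimes3},\tag{3}$$

which holds because $s_{jb}^2=s_{jb}$. Every $w_j$ is thus an eigenvector of $T_*$, whatever its unknown scale. Having a given eigenvector is a linear constraint on a tensor, so we can solve for $T_*$.

For standard Gaussians $g,g'$ with correlation $t$, put

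$$D(r)=\mathbb E\Psi(rg),\qquad K(r,r',t)=\mathbb E[\Psi(rg)\Psi(r'g')].$$

Let $\Xi(q)=\int_0^q\Psi(\sqrt{t_+})\,dt$, a convex function on $\mathbb R$. Let $\chi$ be the piecewise linear function that equals $1$ on $[\frac1{2\Lambda},2\Lambda]$ and vanishes outside $[\frac1{4\Lambda},4\Lambda]$. Write $\|p\wedge q\|^2=\sum_{k<l}(p_kq_l-p_lq_k)^2$, which is rotation invariant.

**Step 1 (neuron geometry).** Let $\hat D_j$ and $\hat K_{jk}$ be the averages of $M_{ij}$ and $M_{ij}M_{ik}$ over $i\in N$. Keep the columns

$$J=\{j:\ D(\tfrac1{5\Lambda})\le\hat D_j\le D(5\Lambda)\},$$

and put $\hat r_j=D^{-1}(\hat D_j)$. For $j\ne k$ in $J$, let $\hat t_{jk}\in[0,1]$ minimise $|K(\hat r_j,\hat r_k,t)-\hat K_{jk}|$, and let $\hat t_{jj}=1$. Take the positive semidefinite matrix of rank at most $B$ nearest to $(\hat r_j\hat r_k\hat t_{jk})$ in Frobenius norm. Write it as the Gram matrix of vectors in $\mathbb R^B$, and project these onto the ball of radius $6\Lambda$. Call the results $\hat w_j$.

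**Step 2 (unmixing).** Among symmetric 3-tensors of unit Frobenius norm, let $\hat T$ minimise the quadratic form

$$\hat{\mathcal E}(T)=\frac1n\sum_{j\in J}\chi(\|\hat w_j\|)\,\|\hat w_j\wedge T(\hat w_j,\hat w_j,\cdot)\|^2 .$$

Draw $g\sim\mathcal N(0,I_B)$, and let $\hat V$ be an orthogonal matrix of eigenvectors of $\hat T(g,\cdot,\cdot)$.

**Step 3 (decoding).** For each $i$, minimise the convex function

$$\hat L_i(Q)=\frac1n\sum_{j\in J}\chi(\|\hat w_j\|)\big[\Xi(\hat w_j^\top Q\hat w_j)-M_{ij}\,\hat w_j^\top Q\hat w_j\big]$$

over symmetric $Q$ with $\|Q\|_F\le R:=B/\kappa^2$. Let $\hat u_i\hat u_i^\top$ be the nearest positive semidefinite matrix of rank at most one to the minimiser. Output $\hat x_i=\hat V^\top\hat u_i$.

### 5.3 Recovery guarantee

**Theorem 5.3 (Reconstruction from the mask alone).** *For every $\Lambda\ge2$ there are $\gamma$ and $C$ with the following property. Suppose that Assumption 5.1 holds and $\min\{d,n\}\ge m$. With probability at least $1-\alpha$ over the data and the weights, the following holds for all admissible $c$ simultaneously.*

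*Given only $M(c)$, $N$ and $(B,\Lambda,\kappa,\varepsilon,\alpha)$, the algorithm runs in time polynomial in $d$ and $n$. With probability at least $1-\alpha$ over $g$, there is a signed permutation matrix $\Pi$ such that*

$$\min_\pm\|\hat x_i\pm\Pi x_i\|\le\varepsilon\qquad\text{for every visible coordinate }i .$$

**Corollary 5.4 (SNIP at fixed density).** *Fix $\Lambda$ and $\alpha$. There are $\Lambda'$ and $B_0$ such that the following holds for $B\ge B_0$, with $m$ computed from $\Lambda'$ and $\kappa=B^{-2}$. Suppose that Assumption 5.1 holds, $\min\{d,n\}\ge m$, $\|\Sigma_X\|_{\rm op}\le\Lambda$, and the labels are bounded by $\Lambda$. Run SNIP with squared loss at a density $\rho\in[1/\Lambda,\,|N|/(3d)]$.*

*With probability at least $1-\alpha$, the resulting $c$ is admissible for $(\Lambda',\kappa)$. Moreover, coordinate $i$ is visible whenever $\|x_i\|_\infty\le B^{1/4}$ and at least $B/\Lambda$ entries of $x_i$ have absolute value at least $1/\Lambda$.*

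**Remark 5.5.** The noise fixes the scale, so Theorem 5.3 recovers $x_i$ itself rather than $c\odot x_i$. Suppose a visible coordinate takes values in a non-negative grid of spacing greater than $2\varepsilon$. Rounding $|\hat x_i|$ then recovers its value in every sample exactly. The coordinates that carry no signal are what expose the ones that do.

## 6 A lower bound on the width

**Proposition 6.1.** *Let $X$ have i.i.d. standard Gaussian entries, with $d\ge2B^2$, and let $\varepsilon\in(0,1/2)$. Suppose that an estimator sees a $d\times n$ mask and possibly the weights. Suppose that, with probability at least $1/2$, it achieves the conclusion of Theorem 5.3 on at least half of the coordinates. Then*

$$n\ge\frac B4\log_2\frac{B}{e\varepsilon^2}-3 .$$

For Gaussian data and SNIP at a fixed density $\rho\le1/3$, the width needed for reconstruction is therefore polynomial in $B$ once $d$ is polynomially large.

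## 7 Conclusion

The graphon of a data-driven mask encodes the individual samples that produced it. We proved this for all non-degenerate input laws, and gave an efficient inversion when some input coordinates are Gaussian noise. Our results concern one hidden layer with a scalar output. The polynomial bounds are far too large to describe practical networks, and we report no experiments. We leave open the optimal exponent, an efficient algorithm without noise coordinates, and the extension to deep networks.

## Impact Statement

A mask can look like harmless information about an architecture. Our results show that being binary, and being separated from the weights, gives it no privacy guarantee. Protocols that share masks computed from private data need a separate privacy mechanism.

---

**Organisation of the Appendix.** Appendix A proves the results of Section 4. Appendix B proves Theorem 5.3, Appendix C proves Corollary 5.4, and Appendix D proves Proposition 6.1. Throughout, $P$ is the orthogonal projector onto the column space of $X$. When $\Sigma_X\succ0$, the vectors $h_j$ and $P\theta_j$ determine each other.

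## A Proofs of results in Section 4

### A.1 Proof of Proposition 4.2

Put $\tilde\theta_j=(I-P)\theta_j+Pg_j$, with new standard Gaussian vectors $g_j$. Then $\tilde\theta_j$ is standard Gaussian and independent of $(a_j,h_j)$, and $\mathbb E\|\tilde\theta_j-\theta_j\|^2=2B$.

Fix $c$. Define $\tilde M$ by (1) with the explicit factor $\theta_{ij}$ replaced by $\tilde\theta_{ij}$. Given the $v_j$, its entries are independent with means $\Psi(\langle z_i,v_j\rangle)$. Hoeffding's inequality and a union bound over the $2^{d+n}$ rectangles show that $\tilde M$ is within $o_{\mathbb P}(1)$ of these means in cut norm.

The $v_j$ are i.i.d. in a fixed dimension, with bounded second moments. Their empirical law is therefore within $o_{\mathbb P}(1)$ of $\nu_{\Sigma_X}$ in Wasserstein-1 distance. Since $\Psi$ is Lipschitz, $\delta_\square^{\rm row}(\tilde M;X,c)\to0$ in probability.

Now let $\omega\le1/4$ and $\|c'-c\|\le\omega$. The scores defining $M(c')_{ij}$ and $\tilde M_{ij}$ differ by at most

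$$E_{ij}=O(1)\,|a_j|\big(|\theta_{ij}-\tilde\theta_{ij}|+\omega|\tilde\theta_{ij}|\big).$$

The two entries can disagree only if $E_{ij}>\sqrt\omega$ or the score of $\tilde M_{ij}$ is within $\sqrt\omega$ of $1$. For a standard Gaussian $g$ and $t\le1/2$, we have $\sup_\lambda\mathbb P(\,||\lambda g|-1|\le t)=O(t)$. With Markov's inequality, the expected fraction of such entries is $O(\sqrt\omega)+o(1)$. This fraction does not depend on $c'$, and it concentrates because it is an average over independent columns.

Replacing $c$ by $c'$ moves the kernel by $O(\omega)$ in $L^1$. Covering the range of $c$ by finitely many balls and letting $\omega\to0$ proves the first claim. For the second, the row laws converge in Wasserstein-1 distance. So do the column laws, as one sees by writing $h=\Sigma^{1/2}g$. The kernels then converge in $L^1$ under the corresponding couplings. ∎

### A.2 Limits of couplings

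**Lemma A.1.** *Suppose that laws of $(z,z')$ and laws of $(v,v')$ converge weakly, and that the cut norm of $U=\Psi(\langle z,v\rangle)-\Psi(\langle z',v'\rangle)$ under these laws tends to $0$. Then $U=0$ almost everywhere under the product of the limit laws.*

*Proof.* For bounded continuous $F(z,z')$ and $G(v,v')$, we have $|\int FGU|\le4\|F\|_\infty\|G\|_\infty\|U\|_\square$. Since $U$ is bounded and continuous, $\int FGU=0$ in the limit. This holds for all $F$ and $G$, so $U$ vanishes. ∎

Couplings with fixed marginals form a tight family. Lemma A.1 therefore gives the last sentence of Theorem 4.4.

### A.3 Proof of Theorem 4.4

**Step 1: the couplings are linear up to sign.** Since $\Psi$ is continuous and injective on $[0,\infty)$,

$$|\langle z,v\rangle|=|\langle z',v'\rangle|\tag{4}$$

for all $(z,z')$ and $(v,v')$ in the supports of the two couplings.

For ReLU, the support of $v$ is the union of the lines $\mathbb Rs$, $s\in\{0,1\}^B$, because every pattern has positive probability. In case (ii) it is $\mathbb R_+^B\cup(-\mathbb R_+^B)$. In both cases the vectors $v$ span $\mathbb R^B$, and the matrices $vv^\top$ span the symmetric matrices. The same is true of $v'$.

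Choose $B'$ pairs $(v^k,v'^k)$ in the support such that the $v'^k$ form a basis. By (4), $\langle z',v'^k\rangle=\pm\langle z,v^k\rangle$ for each $k$. Hence $z'=Az$ for one of $2^{B'}$ fixed matrices $A$. By Assumption 4.3, for one of these matrices the set

$$Z=\{z:\ (z,Az)\text{ lies in the support}\}$$

is not contained in a finite union of hyperplanes through the origin. Fix this $A$.

For any $(v,v')$ in the support, (4) gives

$$Z\subseteq(v-A^\top v')^\perp\cup(v+A^\top v')^\perp .$$

One of the two normal vectors must vanish, so $v=\pm A^\top v'$. Substituting in (4) gives $\langle z',v'\rangle^2=\langle Az,v'\rangle^2$ on the supports. Since the $v'v'^\top$ span the symmetric matrices, $z'=\pm Az$.

The $v$ span $\mathbb R^B$ and the $z'$ span $\mathbb R^{B'}$, so $B=B'$ and $A$ is invertible. Both column laws are symmetric, so $U:=A^\top$ maps the law of $v'$ to the law of $v$. It remains to show that $\pm U$ is a permutation matrix.

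**Step 2: case (ii).** The map $U$ preserves $\mathbb R_+^B\cup(-\mathbb R_+^B)$. Hence $U$ or $-U$ preserves the orthant and permutes its extreme rays. Each $v_b$ therefore has the law of $\lambda_bv'_k$ for some $k$ and some $\lambda_b>0$. As $p\to\infty$,

$$\|v_b\|_{L^p}/\|a\|_{L^p}=\|\sigma'(h_b)\|_{L^p}\to\sup\sigma',$$

and likewise for $v'_k$. Thus $\lambda_b=1$.

**Step 3: ReLU.** The map $U$ permutes the lines $\mathbb Rs$. On each line both conditional laws are those of $as$ with $a\sim\mathcal N(0,1)$, so $U$ does not change the scale. Therefore $U$ permutes the set $\pm\{0,1\}^B$, and the activation patterns $s,s'$ of the two models satisfy $s\overset{d}{=}|Us'|$. The case $B=1$ is now clear, so let $B\ge2$.

Each row $\ell_k$ of $U$ is a nonzero linear form with values in $\{-1,0,1\}$ on the cube. It has at most one coefficient $1$, at most one coefficient $-1$, and no other nonzero coefficient. With the convention $t_0=0$, we can write

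$$\ell_k(t)=t_{p_k}-t_{q_k},\qquad p_k\ne q_k\in\{0,\dots,B\}.$$

We also have $\ell_k\ell_l\ge0$ on the cube. If $p_k\ne p_l$ and $q_k\ne q_l$, we could set $t_{p_k}=t_{q_l}=1$ and $t_{q_k}=t_{p_l}=0$, complementing all bits if this makes $t_0=1$. That would give $\ell_k\ell_l=-1$. So any two of the distinct pairs $(p_k,q_k)$ agree in one position, and hence all of them agree in the same position. After replacing $U$ by $-U$ if necessary, all $q_k$ equal one index $q$, and the $p_k$ list the other indices.

If $q=0$, then $U$ is a permutation matrix. Suppose $q\ne0$. After reordering the unprimed samples, $\ell_q=-t_q$ and $\ell_k=t_k-t_q$ for $k\ne q$. Then, for $k\ne q$,

$$\mathbb P(s_k\ne s_q)=\mathbb P(s'_k=1)=\tfrac12,\qquad\mathbb P(s'_k\ne s'_q)=\mathbb P(s_k=1)=\tfrac12 .$$

Two centred jointly Gaussian variables disagree in sign with probability $1/2$ only if they are uncorrelated. Hence $\Sigma_{kq}=\Sigma'_{kq}=0$.

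Let $\Gamma=\mathbb Ezz^\top\succ0$, so that $\Gamma_{kq}=0$ for $k\ne q$. The relation $z'=\pm U^\top z$ reads $z'_k=\pm z_k$ and $z'_q=\mp\sum_lz_l$, with a common sign. Thus

$$0=\sum_{k\ne q}\mathbb Ez'_kz'_q=-\sum_{k,l\ne q}\Gamma_{kl}<0,$$

a contradiction. ∎

### A.4 Proof of Corollary 4.6

By Proposition 4.2, the distances $\delta_\square^{\rm row}$ from $M$ to $(X,c)$ and to $(\hat X,\hat c)$ both tend to $0$ in probability. Passing to subsequences, we may assume that they do so almost surely, and argue along a fixed outcome.

Glue near-optimal column couplings along the index $j$. This gives couplings of $\nu_{\Sigma_X}$ and $\nu_{\Sigma_{\hat X}}$ under which the two kernels, with rows matched by index, differ by $o(1)$ in cut norm. Any subsequence has a further subsequence along which $c$, $\hat c$, the empirical law of $(x_i,\hat x_i)$ and the column couplings all converge.

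The limits define two models, since the constraints of $\mathcal K_\Lambda$ are closed and $\nu_\Sigma$ is continuous in $\Sigma\succ0$. By Lemma A.1 and Theorem 4.4, $\hat z=\pm\Pi z$ under the limiting row law. The function $\min_\pm\|\hat z\pm\Pi z\|^2$ is bounded and continuous on the relevant compact set, so its empirical mean tends to $0$. ∎

## B Proof of Theorem 5.3

**High-level summary of the proof.** The mask says very little about small scores, so we cannot use all columns or rely on exact moments. Lemma B.1 shows that the informative columns still control every cubic polynomial of the activation pattern. This gives a spectral gap in Step 2 and quadratic growth in Step 3.

Below, $C$ denotes constants depending only on $\Lambda$. Put $\zeta=(\kappa\varepsilon\alpha/B)^{85}/C_1$, with $C_1=C_1(\Lambda)$ sufficiently large. We use four concentration events: (5), Lemma B.1, (7) and (12). Each fails with probability at most $\alpha/4$ when $\min\{d,n\}\ge m$.

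Since $|N_0|\ge d/(2\Lambda)$, the usual singular value bounds for the Gaussian rows give

$$\Sigma_X\succeq I/(4\Lambda),\qquad(\Sigma_X)_{bb}\le2\Lambda .\tag{5}$$

Given $X$, the pairs $(a_j,h_j)$ are i.i.d., with $h_j\sim\mathcal N(0,\Sigma_X)$.

### B.1 Informative columns control cubic polynomials

For a function $p$ on $\{0,1\}^B$, let $\|p\|_\infty$ be its largest absolute value. Define

$$\mathcal A(c,z)=\{s:\ \|c\odot s\|^2\ge\|c\|^2/4,\ \ |\langle z,s\rangle|\ge\eta\}.$$

**Lemma B.1.** *There are $\eta,\gamma\in(0,1)$ depending only on $\Lambda$ such that, given (5), the following holds with probability at least $1-\alpha/4$. Let $c,z$ be any vectors with Euclidean norms at least $1/\Lambda$ and sup norms at most $\gamma$. Let $p$ be any polynomial of degree at most $3$. Then at least $n/(CB^3)$ columns satisfy*

$$1\le|a_j|\le2,\qquad s_j\in\mathcal A(c,z),\qquad|p(s_j)|\ge\|p\|_\infty/(CB^3).$$

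*Proof.* Write $h=h'+g/\sqrt{4\Lambda}$, with $h'$ and $g\sim\mathcal N(0,I_B)$ independent. Given $h'$, the bits of $s$ are independent. Call $b$ *free* if $|h'_b|\le10\sqrt\Lambda$. Each $b$ is free with probability at least $49/50$. A free bit takes each value with conditional probability at least $p_0:=\mathbb P(g_1>20\Lambda)$.

By Markov's inequality, with probability at least $48/50$ the free indices carry at least half of $\|z\|^2$. In that case $\langle z,s\rangle$ has conditional variance at least $1/C$, and its summands are bounded by $\gamma$. The Berry–Esseen theorem gives

$$\mathbb P(|\langle z,s\rangle|\le2\eta\mid h')\le C(\eta+\gamma).$$

Take $\gamma=\eta/3$, with $\eta$ so small that this bound is at most $1/10$ and $3\gamma^2\le1/(4\Lambda^2)$. Since $s$ and $\mathbf 1-s$ have the same law, $\|c\odot s\|^2\ge\|c\|^2/2$ with probability at least $1/2$.

Fix $U\subseteq[B]$ with $|U|\le3$. Let $E_U$ be the event that all indices in $U$ are free and that every modification of $s$ on $U$ lies in $\mathcal A=\mathcal A(c,z)$. Changing three bits moves $\langle z,s\rangle$ by at most $\eta$, and $\|c\odot s\|^2$ by at most $\|c\|^2/4$. Hence

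$$\mathbb P(E_U)\ge\tfrac12-\tfrac2{50}-\tfrac1{10}-\tfrac3{50}=\tfrac3{10}.$$

The event $E_U$ depends only on $h'$ and the bits outside $U$. On it, each assignment of the bits in $U$ has conditional probability at least $p_0^3$.

Write $p(s)=\sum_{|U|\le3}p_U\prod_{b\in U}s_b$, and put $I_p=\mathbb E[|p(s)|\mathbf 1_{\mathcal A}]$. The alternating sum of $p$ over the assignments on $U$ equals, up to sign, $\sum_{U'\supseteq U}p_{U'}\prod_{b\in U'\setminus U}s_b$. Therefore

$$I_p\ge\tfrac3{10}\,p_0^3\Big(|p_U|-\sum_{U'\supsetneq U}|p_{U'}|\Big).$$

Downward induction on $|U|$ gives $|p_U|\le CB^{3-|U|}I_p$. Summing over $U$ gives $\|p\|_\infty\le CB^3I_p$.

Normalise $\|p\|_\infty=1$. Then the event that $s\in\mathcal A$ and $|p(s)|\ge I_p/2$ has probability at least $I_p/2\ge1/(CB^3)$. Independently, $1\le|a|\le2$ with probability at least $1/4$. All conditions in the lemma are affine in $|a|$ and the $O(B^3)$ monomials of $s$. The VC inequality completes the proof. ∎

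If $c$ is admissible, the columns supplied by Lemma B.1 have $\|w_j\|\in[\frac1{2\Lambda},2\Lambda]$. They therefore have $\chi(\|w_j\|)=1$.

### B.2 Analysis of Step 1

We first record a factorisation bound. For matrices $F,\hat F$ of the same size with $k$ columns,

$$\min_{O\text{ orthogonal}}\|\hat F-FO\|_F^2\le\sqrt{2k}\,\|\hat F\hat F^\top-FF^\top\|_F .\tag{6}$$

To see this, put $G=FF^\top$ and $\hat G=\hat F\hat F^\top$, and let $\|\cdot\|_*$ be the nuclear norm. The left side equals

$$\operatorname{tr}G+\operatorname{tr}\hat G-2\|G^{1/2}\hat G^{1/2}\|_*\le\|G^{1/2}-\hat G^{1/2}\|_F^2 .$$

The Powers–Størmer (1970) inequality bounds the last expression by $\|G-\hat G\|_*$, and $G-\hat G$ has rank at most $2k$.

Let $r_j=\|w_j\|$, and let $t_{jk}\in[0,1]$ be the cosine between $w_j$ and $w_k$ (zero if either vanishes). For $j\ne k$, the triples $(x_i,\theta_{ij},\theta_{ik})$, $i\in N_0$, are i.i.d. Apply the VC inequality to the sets

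$$\{|\langle\theta x,y\rangle|>1\}\quad\text{and}\quad\{|\langle\theta x,y\rangle|>1,\ |\langle\theta'x,y'\rangle|>1\},\qquad y,y'\in\mathbb R^B,$$

with a union bound over $j,k$. By uniformity we may substitute $y=c\odot v_j$ and $y'=c\odot v_k$, although these depend on the data and weights. They have norms $r_j,r_k$ and cosine $\pm t_{jk}$, and $K$ is even in $t$. The rows in $N\setminus N_0$ change the averages by at most $1/m$. Thus, for every $c\in\mathbb R^B$,

$$|\hat D_j-D(r_j)|\le\zeta,\qquad|\hat K_{jk}-K(r_j,r_k,t_{jk})|\le\zeta .\tag{7}$$

The derivative $D'$ is continuous and positive on $(0,\infty)$. Hence $J$ contains every $j$ with $\chi(r_j)\ne0$. Moreover, every $j\in J$ has $r_j\in[\frac1{6\Lambda},6\Lambda]$ and $|\hat r_j-r_j|\le C\zeta$.

Next we invert $K$. Let $\phi_t$ be the standard bivariate normal density with correlation $t\in[0,1)$. Gaussian integration by parts and the oddness of $\Psi'$ give

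$$\partial_tK=2rr'\iint_{p,q>0}\Psi'(rp)\Psi'(r'q)\,[\phi_t(p,q)-\phi_t(p,-q)]\,dp\,dq .$$

The integrand is non-negative. On $[1,2]^2$ we have $\phi_t(p,-q)\le e^{-2t}\phi_t(p,q)$, and the mass of this square is bounded below uniformly in $t\in[0,1]$. So $\partial_tK\ge t/C$ for $r,r'\in[\frac1{6\Lambda},6\Lambda]$. Integrating gives

$$|K(r,r',t)-K(r,r',t')|\ge(t-t')^2/C .$$

As $K$ is Lipschitz in $r$ and $r'$, we obtain $|\hat t_{jk}-t_{jk}|\le C\sqrt\zeta$.

The estimated Gram matrix is therefore within $Cn\sqrt\zeta$ of the true one in Frobenius norm. The low-rank approximation at most doubles this error, and projecting onto the ball does not increase the distance to a rotation of $w_j$. By (6) and Cauchy–Schwarz, there is an orthogonal $O$ with

$$\frac1n\sum_{j\in J}\|\hat w_j-Ow_j\|\le\zeta_1:=C(B\zeta)^{1/4}.\tag{8}$$

Steps 2 and 3 are equivariant under rotations, and $g$ is rotation invariant. We may therefore assume $O=I$.

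Let $\mathcal E$ and $L_i$ be $\hat{\mathcal E}$ and $\hat L_i$ with $w_j$ in place of $\hat w_j$. Their sums may be extended to all $j\in[n]$. On the ball of radius $6\Lambda$, their summands are Lipschitz in $w_j$, with constants $C$ and $CR$ respectively. Hence

$$|\hat{\mathcal E}(T)-\mathcal E(T)|\le C\zeta_1\ \ (\|T\|_F=1),\qquad|\hat L_i(Q)-L_i(Q)|\le CR\zeta_1\ \ (\|Q\|_F\le R).\tag{9}$$

### B.3 Analysis of Step 2

**Lemma B.2 (The eigenvectors determine the tensor).** *On the event of Lemma B.1, for every admissible $c$, we have $\mathcal E(T_*)=0$. Moreover, every symmetric $T$ satisfies*

$$\mathcal E(T)\ge\frac{\kappa^{12}}{CB^{12}}\operatorname{dist}(T,\mathbb RT_*)^2 .$$

*Proof.* The first claim is (3). For $k\ne l$ and $w=\beta\odot s$, define the cubic polynomial

$$p_{kl}(s)=w_kT(w,w,e_l)-w_lT(w,w,e_k),$$

and let $A=\max_{k\ne l}\|p_{kl}\|_\infty$. Apply Lemma B.1 with $z=c$ to the maximising polynomial. This gives $\mathcal E(T)\ge A^2/(CB^9)$.

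We now evaluate at three kinds of pattern, using $\kappa\le\beta_b\le1$. First, $p_{kl}(e_k)=\beta_k^3T_{kkl}$, so $|T_{kkl}|\le A/\kappa^3$ for $k\ne l$.

Second, for distinct $k,l,b$,

$$p_{kl}(e_k+e_b)=\beta_k\big(\beta_k^2T_{kkl}+\beta_b^2T_{bbl}+2\beta_k\beta_bT_{kbl}\big).$$

Hence $|T_{kbl}|\le2A/\kappa^6$.

Third,

$$p_{kl}(e_k+e_l)=\beta_k\beta_l(\beta_lT_{lll}-\beta_kT_{kkk})+(\beta_k^3-2\beta_k\beta_l^2)T_{kkl}+(2\beta_k^2\beta_l-\beta_l^3)T_{kll}.$$

Hence $|\beta_lT_{lll}-\beta_kT_{kkk}|\le5A/\kappa^5$.

Every entry of $T-\beta_1T_{111}T_*$ is thus at most $5A/\kappa^6$ in absolute value. So $\operatorname{dist}(T,\mathbb RT_*)\le5B^{3/2}A/\kappa^6$. ∎

By (9) and the minimality of $\hat T$, we have $\mathcal E(\hat T)\le C\zeta_1$. Lemma B.2 gives

$$\min_\pm\big\|\hat T\pm T_*/\|T_*\|_F\big\|_F\le\zeta_2:=C(B/\kappa)^6\zeta_1^{1/2}.$$

The matrix $T_*(g,\cdot,\cdot)$ is diagonal, with entries $g_b/\beta_b$. The difference of any two entries is Gaussian with variance at least $2$. With probability at least $1-\alpha$, all these differences exceed $\alpha/B^2$ in absolute value and $\|g\|^2\le2B/\alpha$.

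Since $\|T_*\|_F\le\sqrt B/\kappa$, the normalised matrix has eigenvalue gaps at least $\kappa\alpha B^{-5/2}$. Its perturbation has norm at most $\zeta_2\sqrt{2B/\alpha}$. The Davis–Kahan theorem, applied to each eigenvector, gives a signed permutation matrix $\Pi_0$ with

$$\|\hat V^\top-\Pi_0\|_{\rm op}\le\zeta_3:=CB^4\kappa^{-1}\alpha^{-2}\zeta_2 .\tag{10}$$

### B.4 Analysis of Step 3

Let $i$ be visible, and put $Q_*=u_iu_i^\top$. Then $\|Q_*\|_F=\|x_i\|^2\le R$, so $Q_*$ is feasible.

**The gradient at the truth is small.** The $(k,l)$ entry of $\nabla L_i(Q_*)$ is

$$\frac1n\sum_j\chi(r_j)\,w_{jk}w_{jl}\,\big[\Psi(\langle z_i,v_j\rangle)-M_{ij}\big].\tag{11}$$

Condition on $X$ and fix $c$. Given $(a_j,h_j)$, the weight $\theta_{ij}$ has law $\mathcal N((P\theta_j)_i,\,1-P_{ii})$. This is within $C(|(P\theta_j)_i|+P_{ii})$ of $\mathcal N(0,1)$ in total variation, and $\mathbb E(P\theta_j)_i^2=P_{ii}$. By (5), $P_{ii}\le4\Lambda R/d$. The expectation of (11) is therefore at most $C\sqrt{R/d}\le\zeta$ in absolute value.

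For uniformity in $c$, write

$$\chi(r_j)w_{jk}w_{jl}=\int_{[0,4\Lambda]^3}\chi'(t_1)\,\mathbf 1\{r_j>t_1,\ w_{jk}>t_2,\ w_{jl}>t_3\}\,dt .$$

Similarly, $\Psi(\langle z_i,v_j\rangle)$ is a probability mixture of the indicators $\mathbf 1\{|\langle z_i,v_j\rangle|>t\}$. All these events, and the event $M_{ij}=1$, are defined by affine inequalities in the features

$$(a_j^2s_j,\ |a_j|s_j,\ a_js_j,\ \theta_{ij}a_js_j)\in\mathbb R^{4B}.$$

The VC inequality and a union bound over $i$ now give, for all admissible $c$ and all visible $i$,

$$\|\nabla L_i(Q_*)\|_F\le CB\zeta .\tag{12}$$

**The loss grows quadratically.** Let $\hat Q$ be the minimiser, and put $\Delta=\hat Q-Q_*$. Write $q_j=w_j^\top\hat Qw_j$ and $q_j^*=w_j^\top Q_*w_j$. By (9) and (12),

$$\frac1n\sum_j\chi(r_j)\big[\Xi(q_j)-\Xi(q_j^*)-\Xi'(q_j^*)(q_j-q_j^*)\big]\le CR(\zeta_1+B\zeta)\le CR\zeta_1 .\tag{13}$$

Every summand is non-negative by convexity.

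Let $p(s)=(\beta\odot s)^\top\Delta(\beta\odot s)$. Evaluating at $e_k$ and $e_k+e_l$ shows that $\|p\|_\infty\ge\kappa^2\|\Delta\|_F/(2B)$. Lemma B.1 with $z=z_i$ supplies $n/(CB^3)$ columns with $\chi(r_j)=1$, $q_j^*\in[\eta^2,4B^2]$ and

$$|q_j-q_j^*|\ge\xi:=\min\Big\{\frac{\kappa^2\|\Delta\|_F}{CB^4},\ \frac{\eta^2}2\Big\}.$$

For $q>0$ we have $\Xi''(q)=(2\pi)^{-1/2}q^{-3/2}e^{-1/(2q)}$. This is at least $1/(CB^3)$ on $[\eta^2/2,\,5B^2]$. Each of these columns therefore contributes at least $\xi^2/(CB^3)$ to the sum in (13), and so $\xi^2\le CB^6R\zeta_1$.

By the choice of $\zeta$, this forces $\xi<\eta^2/2$. Consequently,

$$\|\Delta\|_F\le\zeta_4:=CB^8\kappa^{-3}\zeta_1^{1/2}.$$

The rank-one approximation is within $2\zeta_4$ of $Q_*$. Then (6) with $k=1$ gives $\min_\pm\|\hat u_i\pm u_i\|\le2\sqrt{\zeta_4}$.

### B.5 Conclusion

Put $\Pi=\Pi_0\operatorname{diag}(\operatorname{sign}c)$. Combining the last bound with (10),

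$$\min_\pm\|\hat x_i\pm\Pi x_i\|\le2\sqrt{\zeta_4}+\zeta_3\sqrt R\le CB^4\kappa^{-3/2}(B\zeta)^{1/16}+CB^{21/2}\kappa^{-8}\alpha^{-2}(B\zeta)^{1/8}.$$

This is at most $\varepsilon$ when $C_1$ is large.

The algorithm evaluates Gaussian integrals in one or two dimensions and inverts monotone functions. It also solves eigenvalue problems of size at most $n$ or $B^3$, and $d$ Lipschitz convex problems on a Euclidean ball. The estimates above absorb inverse-polynomial errors in each operation, so the running time is polynomial. ∎

## C Proof of Corollary 5.4

Here $C$ may depend on $\Lambda$ and $\alpha$. We work on the events (5) and (7), and exclude further events of total probability at most $\alpha/2$.

**Residuals.** The residual is $\delta_b=f(x^b)-y^b$, where $y^b$ is the label. Given the data and the $h_j$, it is Gaussian with mean $-y^b$ and variance $\frac1n\sum_j\sigma(h_{jb})^2$. By (5) and Chebyshev's inequality, all these variances lie in $[1/C,C]$. Markov's inequality and union bounds then give

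$$\|\delta\|^2\le CB,\qquad\|\delta\|_\infty\le C\sqrt{\log B},\qquad\min_b|\delta_b|\ge\frac1{CB},$$

and also

$$\#\{b:|\delta_b|<1/C\}\le\frac B{4\Lambda}.\tag{14}$$

**Upper bound on the threshold.** For each $j$,

$$\frac1d\sum_i\langle\delta\odot x_i,s_j\rangle^2\le\|\Sigma_X\|_{\rm op}\|\delta\|^2\le CB .$$

The average of $\theta_{ij}^2a_j^2$ is at most $C$ by Markov's inequality. By Cauchy–Schwarz, the average score is at most $C\sqrt B$. At least a fraction $\rho\ge1/\Lambda$ of the scores are at least $\tau$, so $\tau\le C\sqrt B$.

**Lower bound on the threshold.** By symmetry, a column has at least $B/2$ active samples with probability at least $1/2$. Independently, $|a_j|\ge0.1$ with probability greater than $0.9$. So at least $0.4n$ columns have both properties. By (14), these columns satisfy $\|\delta\odot v_j\|\ge\sqrt B/C$.

Apply (7) with $c=\delta/t$ and $t=\sqrt B/C'$. Since $D(r)\to1$ as $r\to\infty$, for large $C'$ each of these columns has $S_{ij}>t$ for at least $0.9|N|$ rows. The fraction of scores above $t$ is then at least $0.36|N|/d>\rho$. Hence $\tau\ge t$.

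**Admissibility and visibility.** For $c=\delta/\tau$, these bounds give

$$1/C\le\|c\|\le C,\qquad\frac1{CB^{3/2}}\le|c_b|\le C\sqrt{\frac{\log B}B}.$$

Let $i$ be a coordinate as in the statement. Then $\|z_i\|_\infty\le CB^{-1/4}\sqrt{\log B}$. By (14), at least $3B/(4\Lambda)$ entries of $z_i$ have absolute value at least $1/(C\sqrt B)$, so $\|z_i\|\ge1/C$. Choose $\Lambda'\ge\Lambda$ larger than these constants. Then choose $B_0$ so that the sup norms are at most $\gamma(\Lambda')$ and $|c_b|\ge B^{-2}$. ∎

## D Proof of Proposition 6.1

Condition on the weights and on the estimator's randomness, both of which are independent of $X$. The estimator then has at most $2^{dn}$ possible outputs. There are at most $2^d$ choices for the recovered coordinates, $2^d$ choices for their signs, and $2^BB!$ signed permutations.

For each combination of choices, success confines at least $d/2$ independent rows to fixed balls of radius $\varepsilon$. Such a ball has volume at most $(2\pi e\varepsilon^2/B)^{B/2}$, so its Gaussian measure is at most $(e\varepsilon^2/B)^{B/2}<1$. Therefore

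$$\tfrac12\le2^{dn+2d+B}\,B!\,(e\varepsilon^2/B)^{Bd/4}.$$

Taking logarithms and using $1+B+\log_2B!\le2B^2\le d$ gives the claim. ∎
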